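# Ergodicity of event-chain Monte Carlo with fixed-time refreshment for hard disks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-chain Monte Carlo for hard disks was introduced, and is commonly run, with chains of a fixed length $T$. Only finitely many configurations can then be reached in a given number of chains, and the ergodicity proofs designed for Poisson refreshment do not apply. We determine the values of $T$ for which the algorithm is ergodic, for $N\ge3$ disks of diameter $d$ in a periodic square box of side $L>2d$, at any density. Ergodicity refers to the uniform measure on each connected component of the configuration space. With randomly chosen axis directions, it holds if and only if $T/L$ is irrational. For translation-invariant observables, and with random or alternating directions, it fails exactly when $T/L=p/q$ with $qNd<L$. For every other $T$, and so for all $T$ once $Nd\ge L$, the correlations of such observables tend to zero. We deduce the ergodicity criteria for an arbitrary law of the refreshment times.

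## I. Introduction

Hard disks have been a test case for Markov-chain Monte Carlo since the method was invented [1]. In event-chain Monte Carlo (ECMC) [2], a disk moves along a coordinate axis until it hits another disk, which takes over the motion. The chain stops when the displacements add up to a prescribed length $T$, and a new chain is started. This algorithm was used to identify the melting scenario of hard disks [3]. Its global balance was shown in [2]. Regarding ergodicity, the early works point out that the directions must span the plane [2, 4].

Monemvassitis, Guillin and Michel [5] described ECMC as a piecewise deterministic Markov process. By treating refreshment as a boundary effect, they proved invariance for the fixed-time scheme and for a large family of chain-length laws. Their ergodicity theorem, stated under a density condition, concerns Poisson refreshment only, and uses the randomness of the refreshment times to produce a transition density. Random refreshment times also underlie the mixing results of Lei and Krauth for hard rods [6] and the quantitative results of [7] for piecewise deterministic samplers.

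It is then natural to ask which of the refreshment laws admitted in [5] give an ergodic algorithm, and whether the original one does. For hard disks, a chain is deterministic once its first disk and direction are chosen. After $m$ chains of fixed length, at most $(2N)^m$ configurations can be reached. There is no transition density, and no convergence in total variation from a given configuration. The question belongs to ergodic theory and, to our knowledge, has not been addressed.

In this work we answer it for every $T$, for $N\ge3$ disks of diameter $d$ in a box of side $L>2d$. We impose no density condition. Since ECMC cannot leave a connected component of the configuration space, we work in each component, and all statements concern almost every initial configuration. There are exactly two obstructions. A rational ratio $T/L=p/q$ confines the centre of mass to a lattice at refreshment times. If moreover $qNd<L$, there is an open set of configurations from which no collision ever occurs. At packing fraction $\phi$, the second obstruction is absent as soon as $N\ge\pi/(4\phi)$.

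The proof starts from the polytope description of Kapfer and Krauth [4], the exchange of labels used in one dimension in [6], and the unfolding of billiards [8]. Obtaining continuous symmetries from small local translations is a familiar idea for pseudogroups of isometries [9]. Complexifying parameters and discarding sets of codimension two are familiar from the study of Newtonian hard balls [10]. The main new step is the construction of arbitrarily long sequences of chains which stay at a fixed distance from all multiple collisions.

Section II introduces the system and the algorithm. Section III describes the chains in one direction as a billiard. The results are stated and proved in Section IV.

## II. Event-chain Monte Carlo for hard-disk systems

### A. Hard-disk systems

Throughout, $N\ge3$ and $L>2d$. We write $|\cdot|_L$ for the distance to $0$ in $\mathbb R/L\mathbb Z$. A configuration is $X=(x,y)\in(\mathbb R/L\mathbb Z)^{N}\times(\mathbb R/L\mathbb Z)^{N}$, and the set of valid configurations,
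$$
\Omega=\{X;\ |x_i-x_j|_L^2+|y_i-y_j|_L^2>d^2\text{ for all }i\ne j\},
$$
is assumed non-empty. Let $\pi$ be the uniform distribution on $\Omega$. We denote a connected component by $\Omega_0$ and its uniform distribution by $\pi_0$. A function is *translation-invariant* if it is unchanged when all disks are moved by the same vector.

### B. Fixed-time refreshment

Let $u_{\mathsf x}=(1,0)$, $u_{\mathsf y}=(0,1)$ and $e\in\{\pm u_{\mathsf x},\pm u_{\mathsf y}\}$. In the flow $\Phi^e_t$ on $\Omega\times\{1,\dots,N\}$, the active disk moves with velocity $e$, and a disk which is hit becomes the active one. This flow is defined almost everywhere and preserves the product of $\pi$ with the uniform law of the label. Its inverse is $\Phi^{-e}_t$ [2, 4, 5]. It commutes with translations and preserves each component.

Fix $T>0$ and let $F_{e,i}(X)$ be the configuration in $\Phi^e_T(X,i)$. The operator
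$$
K_ef=\frac1N\sum_{i=1}^Nf\circ F_{e,i}
$$
is a contraction of $L^2(\pi)$, with adjoint $K_{-e}$. The fixed-time scheme of [5] draws each direction at random, while the "xy version" of [2] alternates them. Their kernels are
$$
K_{\rm rand}=\tfrac12(K_{u_{\mathsf x}}+K_{u_{\mathsf y}}),\qquad K_{\rm alt}=K_{u_{\mathsf x}}K_{u_{\mathsf y}}.
$$
More generally, the chain lengths may be drawn independently from a law $R$ on $]0,\infty[$, as in the boundary refreshment of [5]. The kernel $K_R$ is then the average of $K_{\rm rand}$ over $T\sim R$.

A kernel $K$ is *ergodic* on $\Omega_0$ if every $f\in L^2(\pi_0)$ with $Kf=f$ is constant. It is *ergodic modulo translations* if this holds for translation-invariant $f$.

## III. Billiard characterisation of event chains

### A. The invariant polytope

Horizontal chains leave $y$ unchanged. Two distinct disks are *horizontal neighbours*, written $i\sim j$, if $|y_i-y_j|_L<d$. They touch when their horizontal distance equals
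$$
b_{ij}=\sqrt{d^2-|y_i-y_j|_L^2}.
$$
The connected components of the graph $\sim$ are called *rows*. Exchanging the axes defines *columns*.

Fix $y$ such that no $|y_i-y_j|_L$ equals $d$, and lift $x$ to $\mathbb R^N$. The valid values of $x$ form disjoint convex cells [4]. Each cell is a product over the rows, and a row of $n\ge2$ disks contributes a factor
$$
P=\{x\in\mathbb R^n;\ g_{ij}(x):=x_j-x_i-\beta_{ij}>0\text{ for all ordered pairs }i\sim j\}.
$$
Here $\beta_{ij}\in b_{ij}+L\mathbb Z$, and the *gaps* $g_{ij}$ satisfy
$$
g_{ij}+g_{ji}=L-2b_{ij}\ge L-2d. \tag{1}
$$
As the row is connected, all $|x_i-x_j|$ are bounded on $P$ by a constant $\Delta$. A chain started in the row moves only this row and stays in $\overline P$. We call it *forward* or *backward* according to its direction $\pm u_{\mathsf x}$.

Within any $n$ consecutive collisions, the activity goes around a simple directed cycle of disks. This takes the time $-\sum\beta_{ij}$, which is the sum of the gaps along the cycle and is positive. The number of collisions in a chain of length $T$ is therefore bounded uniformly on $\overline P$. A chain is well defined as long as no two gaps vanish together.

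### B. Tokens

We place one token on each disk of the row, and exchange the tokens of two disks when they collide. The same token is then active during a whole chain. A *state* is a pair $(z,\sigma)$, where $\sigma(a)$ is the disk carrying token $a$ and $z_a=x_{\sigma(a)}$.

Let $(\xi_a)$ be the canonical basis of $\mathbb R^n$. A chain of token $a$ moves $z$ with velocity $\pm\xi_a$. When a gap $g_{ij}$ is about to become negative, we apply the map $S_{ij}$ which exchanges the tokens $c,c'$ carried by $i,j$ and sets
$$
z\mapsto z+\beta_{ij}(\xi_c-\xi_{c'}). \tag{2}
$$
This map is defined on all pairs $(z,\sigma)$, valid or not. It is an involution and commutes with translations of $z$. On $x$, it acts as the orthogonal reflection in the wall $g_{ij}=0$. A state on this wall and its image generate the same motion.

Let $\Gamma\subset\mathbb R$ be the group generated by $T$, $L$ and the $b_{ij}$. Let $B\subset\Gamma$ be the finite set of all numbers $\pm\beta_{ij}$ and $\pm\beta_{ij}\pm\beta_{kl}$. A pair of tokens $\{b,c\}$ is *passive* if neither token is active. It is *$\delta$-critical* if $\operatorname{dist}(z_b-z_c,B)\le12\delta$. For $0\le12\delta<L-2d$,
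$$
\text{if two gaps are at most }6\delta,\text{ then some passive pair is }\delta\text{-critical.} \tag{3}
$$
Indeed, by (1) the two gaps belong to different pairs of disks. If one of these pairs avoids the active disk, it is the required pair. Otherwise the two partners of the active disk form the required pair.

### C. Heights

The next lemma is the source of irrationality in the proof. It holds for every $T$.

**Lemma 1.** *For almost every $y$, there is a group homomorphism $\nu:\Gamma\to\mathbb Z$ with*
$$
\nu(T)=\nu(L)=0,\qquad \nu(b_{ij})=|i-j|,
$$
*and every square matrix $\Theta$ with entries in $\Gamma$ such that $\det\nu(\Theta)\neq0$ is invertible. Here $\nu$ is applied entry by entry.*

*Proof.* Fix a list of pairs and integers $k_{ij}$. Let $O\subset\mathbb R^N$ be the convex open set where $|y_j-y_i+k_{ij}L|<d$ for the listed pairs. Consider an $m\times m$ matrix $\Theta$ whose entries are formal integer combinations of $T$, $L$ and the functions
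$$
b_{ij}(y)=\big(d^2-(y_j-y_i+k_{ij}L)^2\big)^{1/2},
$$
and define $\nu(\Theta)$ by substitution. The radicands have positive real part on $O+\mathrm i\mathbb R^N$, so $\det\Theta$ is holomorphic there.

At the point $y+\mathrm it(1,2,\dots,N)$, we have $b_{ij}/t\to|i-j|$ as $t\to+\infty$. Hence $t^{-m}\det\Theta\to\det\nu(\Theta)$. If this limit is non-zero, $\det\Theta$ vanishes only on a null subset of $O$. We discard these countably many null sets. The case $m=1$ then shows that $\nu$ is well defined on $\Gamma$. ∎

The *height* $H\in\mathbb Z^n$ of a trajectory is the sum, over its collisions so far, of the images under $\nu$ of the increments (2). It lies in the space $\mathbb R^n_0$ of vectors with zero sum. After any number of complete chains leading from $z^0$ to $z$, we have $z-z^0\in\Gamma^n$ and $H=\nu(z-z^0)$.

## IV. Ergodicity of fixed-time ECMC

### A. Results and schemes of proofs

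We call $T$ *resonant* if $T\in(L/q)\mathbb Z$ for some integer $q\ge1$ with $qNd<L$. No chain length is resonant when $Nd\ge L$.

**Theorem 1.** *Let $N\ge3$, $L>2d$ and $T>0$.*

*(a) On any component $\Omega_0$, the kernel $K_{\rm rand}$ is ergodic if and only if $T/L$ is irrational.*

*(b) Suppose that $T$ is not resonant, and let $K$ be $K_{\rm rand}$ or $K_{\rm alt}$. On any component, for all $f,g\in L^2(\pi_0)$ with $f$ translation-invariant,*
$$
\pi_0(g\,K^mf)\longrightarrow\pi_0(g)\,\pi_0(f)\qquad\text{as }m\to\infty.
$$
*In particular $K$ is ergodic modulo translations.*

*(c) If $T$ is resonant, there is a component on which neither kernel is ergodic modulo translations.*

**Theorem 2.** *Let $N\ge3$, $L>2d$, and let $R$ be any law on $]0,\infty[$.*

*(a) $K_R$ is ergodic on every component if and only if $R$ is not concentrated on $(L/q)\mathbb Z$ for any integer $q\ge1$.*

*(b) $K_R$ is ergodic modulo translations on every component if and only if $R$ is not concentrated on $(L/q)\mathbb Z$ for any integer $q\geq1$ with $qNd<L$.*

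*Suppose also that $R$ has finite mean and that $f$ is bounded and measurable. If the condition in (a) holds, or if the condition in (b) holds and $f$ is translation-invariant, then the continuous-time process satisfies*
$$
\frac1t\int_0^tf(X_s)\,\mathrm ds\longrightarrow\pi_0(f)
$$
*almost surely, for $\pi_0$-almost every initial configuration.*

Say that $f\in L^2(\pi)$ is *$e$-blind* if $f(F_{e,i}X)$ does not depend on $i$, for almost every $X$. Since $\|f\|^2=N^{-1}\sum_i\|f\circ F_{e,i}\|^2$, this is equivalent to $\|K_ef\|=\|f\|$. Our main tools are two rigidity statements for such functions. Derivatives are taken in the sense of distributions.

**Lemma 2.** *Let $T>0$ be arbitrary. If $f$ is $u_{\mathsf x}$-blind or $(-u_{\mathsf x})$-blind, then $\partial_{x_i}f=\partial_{x_j}f$ on $\{X\in\Omega;\ |y_i-y_j|_L<d\}$. The same holds with the axes exchanged.*

**Lemma 3.** *Suppose that $T$ is not resonant. If $f$ is blind for one horizontal and one vertical direction, then $\partial_{x_i}f=\partial_{x_j}f$ and $\partial_{y_i}f=\partial_{y_j}f$ on $\Omega$, for all $i,j$.*

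To prove Lemma 2, we move a cube of fixed size rigidly through $P$ by long sequences of chains. Two copies of the cube which nearly coincide give a small period of $f$. By steering the heights, we both avoid the multiple collisions, which would cut the cube, and make these periods linearly independent. Lemma 3 then follows by bringing different rows into interaction. We first deduce the theorems.

*Proof of Theorem 1.* Functions on $\Omega_0$ are extended by zero to $\Omega$.

(b) We use a theorem of Foguel [11]. For a contraction $K$ of a Hilbert space, let $\mathcal U$ be the subspace of those $f$ with $\|K^mf\|=\|K^{*m}f\|=\|f\|$ for all $m$. Then $K^mf\to0$ weakly for every $f\perp\mathcal U$.

We apply this to the translation-invariant functions in $L^2(\pi_0)$. Let $f\in\mathcal U$. For $K_{\rm rand}$, the equality $\|Kf\|=\|f\|$ makes $f$ blind for $u_{\mathsf x}$ and $u_{\mathsf y}$. For $K_{\rm alt}$, the equalities $\|Kf\|=\|K^*f\|=\|f\|$ make it blind for $u_{\mathsf y}$ and $-u_{\mathsf x}$. Lemma 3 and translation invariance give $\nabla f=0$. So $\mathcal U$ consists of the constants, which proves (b).

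(a) If $T\in(L/q)\mathbb Z$, the function $\exp(2\pi\mathrm iq\sum_jx_j/L)$ is invariant and not constant.

Let now $T/L$ be irrational and $K_{\rm rand}f=f$. Decompose $f$ into Fourier modes $f_\kappa$, $\kappa\in(2\pi/L)\mathbb Z^2$, for the action of translations. Each mode is invariant, so Lemma 3 gives
$$
\partial_{x_j}f_\kappa=\mathrm i\kappa_1f_\kappa/N,\qquad \partial_{y_j}f_\kappa=\mathrm i\kappa_2f_\kappa/N .
$$
The two ends of a chain are joined by a segment in a convex cell, along which the displacements add up to $T$. Thus
$$
f_\kappa=K_{\rm rand}f_\kappa=\tfrac12\big(\mathrm e^{\mathrm i\kappa_1T/N}+\mathrm e^{\mathrm i\kappa_2T/N}\big)f_\kappa .
$$
By irrationality, $f_\kappa=0$ for $\kappa\neq0$. The remaining mode has zero gradient.

(c) Let $h=L/q>Nd$ with $T\in h\mathbb Z$. Let $\mathcal F$ be the set where all $x_i-x_j$ and $y_i-y_j$, $i\ne j$, are at distance greater than $d$ from $h\mathbb Z$. It is a non-empty open subset of $\Omega$. A chain started in $\mathcal F$, in any of the four directions, has no collision and moves one disk by a multiple of $h$. So $\mathcal F$ and its complement are invariant, and so is the function $\mathbf 1_{\mathcal F}\exp(2\pi\mathrm i(x_1-x_2)/h)$. This function is translation-invariant, and is not constant on any component meeting $\mathcal F$. ∎

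*Proof of Theorem 2.* Let $K_Rf=f$, and view $f$ as a function on $\Omega\times\{1,\dots,N\}$. Equality in Jensen's inequality gives $f\circ\Phi^e_t=f$ for both directions and $R$-almost every $t$. The real numbers $t$ with this property form a closed group, because the flows act strongly continuously on $L^2$.

The closed group generated by the support of $R$ is either $\mathbb R$ or some $T_0\mathbb Z$. In the first case, Theorem 1(a) with any irrational $T/L$ shows that $f$ is constant on components. In the second case, $K_R$ has the same invariant functions as $K_{\rm rand}$ with $T=T_0$. Moreover $R$ is concentrated on $(L/q)\mathbb Z$ exactly when $T_0\in(L/q)\mathbb Z$. This proves (a) and (b).

For the last claim, apply Birkhoff's theorem to the stationary sequence of chains, taken modulo translations in case (b). By invariance of the flows, the integral of $f$ along one chain has mean $\pi_0(f)\int t\,R(\mathrm dt)$. The contribution of the last, incomplete chain is negligible since $R$ has finite mean. ∎

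Both remaining proofs use the following observation.

**Lemma 4.** *Let $f$ be locally integrable on an open set $U\subset\mathbb R^m$. Let $Z$ be a relatively closed subset of $U$, contained in a countable union of affine subspaces of codimension two. If $\partial_vf=0$ on $U\setminus Z$, then $\partial_vf=0$ on $U$.*

*Proof.* Fix $t$. For almost every $X$, the segment $[X,X+tv]$ misses $Z$. If it lies in $U$, a tube around it lies in $U\setminus Z$. Hence $f(X+tv)=f(X)$ for almost every $X$ whose segment lies in $U$. ∎

### B. Proof of Lemma 2

By symmetry we may assume that $f$ is $u_{\mathsf x}$-blind. By Fubini's theorem, we may fix $y$ as in Lemma 1, a cell, and the positions of all disks outside one row of $n\ge2$ disks. Then $f$ is a locally integrable blind function on $P$, and we must show that $\partial_vf=0$ for all $v\in\mathbb R^n_0$. The constants below may depend on $y$, $P$ and $T$. We always take $12\delta<L-2d$.

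**(i) Safe chains.** A sequence of chains is *$\delta$-safe* if no passive pair is $\delta$-critical at any time. By (3), such a sequence is well defined. Suppose that it leads from $(z,\sigma)$ to $(z',\sigma')$, and that all gaps exceed $2\delta$ in these two states. We claim that for $|\zeta|_\infty<\delta$, the chains with the same tokens and directions lead
$$
\text{from }(z+\zeta,\sigma)\text{ to }(z'+\zeta,\sigma'). \tag{4}
$$

Let $z(t)$ be the unperturbed trajectory. By (3), at each time at most one gap $g_{ij}$ is at most $6\delta$. Adding $\zeta$ changes every gap by less than $2\delta$. If $g_{ij}$ becomes negative, we *fold* the state by applying $S_{ij}$, which changes the other gaps by less than $4\delta$. The resulting state lies in $\overline P$, and all its other gaps are positive.

Locally in time, only one wall is therefore involved. In the presence of a single wall, a chain is the fold of a straight motion. Since $S_{ij}$ commutes with the translation by $\zeta$, the fold of $z(t)+\zeta$ is the perturbed trajectory. No fold is needed at either end, which gives (4).

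**(ii) Steps.** Blindness means that a backward chain followed by a forward chain leaves $f$ unchanged almost everywhere, whichever disks start them. Fix an integer $m_*$ with $m_*T>2n\Delta$. For tokens $a\ne b$, the *step* $(a,b)$ consists of $m_*$ repetitions of a backward chain of $b$ followed by a forward chain of $a$.

A step preserves $f$ almost everywhere, and it preserves $\sum_cz_c$. The pair $\{a,b\}$ is never passive during the step. There are two further properties.

* **(S1)** Each collision adds to the height a vector $w(\xi_a-\xi_c)$ with $c\ne a$, or $w(\xi_c-\xi_b)$ with $c\neq b$, where $w\ge1$. During the step, the height stays within a constant Euclidean distance $A$ of its initial value.
* **(S2)** For any set $I$ of tokens containing $a$ but not $b$, some collision involves one token in $I$ and one outside $I$.

Property (S1) follows from (2), from $\nu(\beta_{ij})=|i-j|$, and from the bound on the number of collisions. If (S2) failed, $\sum_{c\in I}z_c$ would increase by $m_*T>2n\Delta$. This is impossible, since each $z_c$ is within $\Delta$ of the mean of $z$, which the step preserves.

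**(iii) Locating the critical pairs.** Set $A_0=\max_{\beta\in B}|\nu(\beta)|$. For every integer $M$, there is $\delta_M>0$ with the following property.

*Let $\delta\le\delta_M$. For any initial state there is $G^0\in\mathbb R^n$ such that, along any sequence of at most $M$ steps, the shifted height $G=G^0+H$ satisfies*
$$
|G_b-G_c|\le A_0 \tag{5}
$$
*whenever $\{b,c\}$ is $\delta$-critical, either while passive or at the beginning or end of a step.*

Let $z$ denote the initial positions. At the times in question, the difference of the positions of $b$ and $c$ equals $z_b-z_c+\theta$, where $\theta\in\Gamma$ and $\nu(\theta)=H_b-H_c$. The possible values of $\theta$ lie in a finite set which does not depend on the initial state. Let $\Gamma_M\subset\Gamma$ be a finite symmetric set containing all $\beta-\theta$ with $\beta\in B$. Choose $\delta_M$ so that any non-zero sum of at most $n$ elements of $\Gamma_M$ exceeds $12n\delta_M$ in absolute value.

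Join $b$ to $c$ if $z_b-z_c$ is within $12\delta$ of some $\gamma_{bc}\in\Gamma_M$. This element is unique, and $\gamma_{cb}=-\gamma_{bc}$. Around a simple cycle of this graph, the sum of the $\gamma_{bc}$ is at most $12n\delta$ in absolute value, so it vanishes. Hence there is $G^0$ with $G^0_b-G^0_c=\nu(\gamma_{bc})$ on every edge. If $\{b,c\}$ becomes critical, then $\gamma_{bc}=\beta-\theta$ for some $\beta\in B$. It follows that $G_b-G_c=\nu(\beta)$, which proves (5).

**(iv) Steering the heights.** Call a step $(a,b)$ *allowed* if, when it starts, $|G_c-G_{c'}|>A_0+2A$ for every pair $\{c,c'\}\ne\{a,b\}$. By (S1) and (5), allowed steps are $\delta$-safe within the range of (iii). We now show how to move $G$ by allowed steps, using only (S1) and (S2). Set
$$
E=\tfrac12n^{3/2}(A^2+1),\qquad D=A_0+2A+2E+2,\qquad \operatorname{sep}(G)=\min_{b\ne c}|G_b-G_c| .
$$
All targets $G^*$ below have the same coordinate sum as $G$.

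*Approaching a target.* Suppose that $v=G^*-G$ has norm greater than $E$. Perform the step $(a,b)$ with $v_a$ maximal and $v_b$ minimal. By (S1), each collision increment has a non-negative scalar product with $v$. Two consecutive values among the sorted coordinates of $v$ differ by at least $|v|/n^{3/2}$. By (S2), applied to the tokens above this jump, one increment has scalar product at least $|v|/n^{3/2}$ with $v$. The squared distance to $G^*$ after the step is thus at most
$$
|v|^2-2|v|/n^{3/2}+A^2\le|v|^2-1. \tag{6}
$$

*Following a segment.* Consider a segment starting at $G$ on which $\operatorname{sep}>D$. Divide it into pieces of length at most one, and use their endpoints as successive targets. By (6), each target is approached to within $E$ in at most $(E+1)^2$ steps. Every step starts within $E+1$ of the segment, so it is allowed.

*Changing the order.* We claim that for each $\rho$ there is an integer $M(\rho)$ such that
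$$
\begin{gathered}\text{if }\operatorname{sep}(G)>D,\ \operatorname{sep}(G^*)>D\text{ and }|G-G^*|\le\rho,\text{ then}\\ \text{at most }M(\rho)\text{ allowed steps bring }G\text{ within }E\text{ of }G^*.\end{gathered} \tag{7}
$$
We use induction on the number of pairs ordered differently by $G$ and $G^*$. If there is none, we follow the segment $[G,G^*]$.

Otherwise, there are tokens $a,b$, adjacent in the order of $G$, with $G_a<G_b$ and $G^*_a>G^*_b$. In particular $G_b-G_a\le2\rho$. Set
$$
s=\lceil2D+2E+3\rceil,\qquad D'=D+1+2E+2sA .
$$
Let $G'$ have the same order and sum as $G$, with $G'_b-G'_a=D+1$ and with every other spacing increased to $D'$ if it was smaller. The distance $|G'-G|$ is bounded in terms of $\rho$. Follow the segment $[G,G']$, then perform the step $(a,b)$ exactly $s$ times.

By (S1) and (S2), each of these $s$ steps increases $G_a-G_b$ by at least one, so that finally $G_a-G_b>D$. All other differences stay within $2E+2sA$ of their values at $G'$. They keep their signs and exceed $D$ in absolute value, so the steps are allowed. We have removed one inversion, we again have $\operatorname{sep}>D$, and the distance to $G^*$ is bounded in terms of $\rho$. This proves (7).

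**(v) Iterating at a fixed scale.** Statement (iii) covers a bounded number of steps. We now restart it indefinitely without decreasing $\delta$.

For any $W>0$, each vector of $\mathbb R^n$ is within $Wn^{3/2}$ of a vector with the same sum and $\operatorname{sep}\ge W$. To see this, add to each coordinate $W$ times its centred rank. Set
$$
\ell=\lceil n^3(D+2E+1)^2\rceil .
$$
By (6), from any $G$ we can reach $\operatorname{sep}>D$ in at most $\ell$ steps, which need not be allowed. Call a state *$\delta$-free* if it has no $\delta$-critical pair and every sequence of at most $\ell$ steps from it is $\delta$-safe.

*Claim A. There are constants $r$ and $\delta_*>0$ with the following property. For $\delta\le\delta_*$ and $v\in\mathbb R^n_0$, from any $\delta$-free state there is a $\delta$-safe sequence of steps which ends in a $\delta$-free state and has height within $r$ of $v$.*

Take
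$$
W=D+2E+2A\ell+1,\qquad r=Wn^{3/2}+E,\qquad M=2\ell+M(A\ell+3r),\qquad \delta_*=\delta_M .
$$
Suppose first that $|v|\le2r$, and take $G^0$ from (iii). Choose $G^*$ within $r-E$ of $G^0+v$ with $\operatorname{sep}(G^*)\ge W$. We reach $\operatorname{sep}>D$ in at most $\ell$ steps, which are safe because the initial state is free. The distance to $G^*$ is then at most $A\ell+3r$, and (7) brings us safely within $E$ of $G^*$. There $\operatorname{sep}>A_0+2A\ell$, and at least $\ell$ of the $M$ steps remain. By (5), this state is free.

If $|v|>2r$, apply this with $2rv/|v|$ in place of $v$. The distance to the target decreases by at least $r$, and we repeat from the new free state. This proves Claim A.

*Claim B. Let $x^0\in P$ have at most one pair of coordinates whose difference lies in $\Gamma$. For all small $\delta$, a $\delta$-safe sequence of steps leads from $(x^0,\mathrm{id})$ to a $\delta$-free state.*

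A pair whose initial difference is outside $\Gamma$ keeps this property whenever it is passive, and at the end of each step. In particular, its difference is never in $B$ at those times.

If there is an exceptional pair $\{a,b\}$, repeat the step $(a,b)$ until $\nu(z_a-z_b)>A_0+2A\ell$. This pair is not passive during these steps. Afterwards its difference is not in $B$, and cannot be in $B$ while the pair is passive during any $\ell$ further steps.

By (3) with $\delta=0$, all these steps are well defined. They involve finitely many values of the relevant differences, none of which is in $B$. So none is $\delta$-critical for small $\delta$, which proves Claim B.

**(vi) Small periods.** Fix $x^0$ as in Claim B. Fix $\delta$ so small that both claims apply and all gaps of $x^0$ exceed $2\delta$. Safe sequences of steps from $x^0$ then reach free states with height within $r$ of any point of $\mathbb R^n_0$.

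Let $\varepsilon>0$. The reached vectors $z$ lie in a bounded set, since their sum is fixed. Cover this set by finitely many cubes of diameter $\varepsilon$. Sort the states into $J$ classes, according to their cube and to $\sigma$.

Choose $nJ$ targets in $\mathbb R^n_0$, any $n$ of which are affinely independent. After a dilation, this remains true when each target is moved by at most $r$. By the pigeonhole principle, we reach $n$ free states $(z^1,\sigma),\dots,(z^n,\sigma)$ in one class, with affinely independent heights. The vectors
$$
\tau^k=z^k-z^1\in\Gamma^n\cap\mathbb R^n_0,\qquad 2\le k\le n,
$$
have norm at most $\varepsilon$, and their images under $\nu$ are linearly independent. Apply Lemma 1 to the matrix of their first $n-1$ coordinates. It shows that the $\tau^k$ form a basis of $\mathbb R^n_0$.

By (4) and (ii), for each $k$ and almost every $\zeta$ with $|\zeta|_\infty<\delta$, the value of $f$ at the state $(z^k+\zeta,\sigma)$ is $f(x^0+\zeta)$. Since $z^k+\zeta=z^1+(\zeta+\tau^k)$, we obtain
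$$
f(x^0+\zeta+\tau^k)=f(x^0+\zeta)
$$
for almost every $\zeta$ such that $\zeta$ and $\zeta+\tau^k$ lie in the cube $]-\delta,\delta[^n$.

Mollify $f$ at a scale smaller than $\delta/4$. The same periods hold for the mollified function in the cube of radius $3\delta/4$ around $x^0$. Any segment parallel to $\mathbb R^n_0$ in the cube of radius $\delta/2$ can be followed, to within $n\varepsilon$, by a path with increments $\pm\tau^k$. Now $\varepsilon$ is arbitrary while $\delta$ is fixed, so the mollified function is constant on every such segment. Hence $\partial_vf=0$ near $x^0$ for all $v\in\mathbb R^n_0$.

The points excluded in Claim B lie in a countable union of affine subspaces of codimension two. Lemma 4, applied with $Z$ the support of $\partial_vf$, completes the proof of Lemma 2. ∎

### C. Proof of Lemma 3

We now write $\xi_i,\eta_i\in\mathbb R^{2N}$ for the horizontal and vertical unit displacements of disk $i$. A vector $v$ is *neutral* at $X$ if $\partial_vf=0$ near $X$. The neutral vectors form a linear space $\mathcal N(X)$, and we must show that it contains all $\xi_i-\xi_j$ and $\eta_i-\eta_j$. Lemma 2 gives $\xi_i-\xi_j$ for disks in the same row, and $\eta_i-\eta_j$ for disks in the same column.

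A segment $[X,X+v]\subset\Omega$ is a *neutral move* if $v$ is neutral at each of its points. Then $f(\cdot+v)=f$ almost everywhere near $X$, so that $\mathcal N(X+v)=\mathcal N(X)$.

A *tie in $x$* is a pair of disks with $|x_i-x_j|_L\in\{0,d\}$, and ties in $y$ are defined likewise. Configurations with two ties lie in a set of codimension two.

**(i) Sweeping with a column.** Suppose that $X$ has a column $C$ with at least two disks, and order $C$ cyclically by ordinate. For consecutive disks $a,a'$, consider the arc going up from $y_a$ to $y_{a'}$. The *approach* of $a$ and $a'$ moves $a$ up and $a'$ down at equal speeds, until this arc is slightly shorter than $d$. If it is already shorter than $d$, nothing moves. The direction $\eta_a-\eta_{a'}$ is neutral throughout, since $x$ does not change.

While the arc has length at least $d$, the moving disks touch no other disk of $C$. Indeed, their vertical distance to such a disk is either greater than $d$ or at least its initial value. Disks outside $C$ are at horizontal distance at least $d$ from them. An approach can thus be obstructed only in two ways:

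1. a moving disk reaches the ordinate of a disk outside $C$, at horizontal distance exactly $d$;
2. $x_a=x_{a'}$, so that $a$ and $a'$ touch when the arc has length $d$.

After an unobstructed approach, $a$ and $a'$ are horizontal neighbours. Moreover, every other disk whose ordinate lies in the initial arc has been a horizontal neighbour of $a$ or $a'$ at some time. The corresponding differences $\xi_i-\xi_j$ therefore belong to $\mathcal N(X)$. The arcs cover the circle. So if no approach is obstructed, and in particular if there is no tie in $x$, all $\xi_i-\xi_j$ are neutral at $X$.

**(ii) Breaking a tie.** Suppose that there is exactly one tie in $x$, and that it obstructs an approach. We claim that a neutral vertical move makes one of the tied disks a horizontal neighbour of some disk.

In case 1, stop just before the contact. In case 2 with $|C|\ge3$, use the approach of $a$ and its predecessor, which is unobstructed. In case 2 with $|C|=2$, there is a third disk because $N\ge3$. Its ordinate lies in one of the two arcs, and it becomes a neighbour of $a$ or $a'$ before they touch.

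A small neutral horizontal move of these two neighbours now removes the tie. It creates no other tie in $x$, and it keeps a column with at least two disks. By (i), all $\xi_i-\xi_j$ are again neutral at $X$.

Suppose in addition that $X$ has at most one tie in $y$. Stopping the approaches at generic times creates no new tie in $y$. Neutral moves thus lead to a configuration with a row of at least two disks and at most one tie in $y$. The same argument with the axes exchanged shows that all $\eta_i-\eta_j$ are neutral too.

Let $\Omega'$ be the open set of configurations having a row or a column with at least two disks. By symmetry and Lemma 4, all differences $\xi_i-\xi_j$ and $\eta_i-\eta_j$ are neutral everywhere in $\Omega'$.

**(iii) Isolated disks.** Let $X\in\Omega\setminus\Omega'$. By Lemma 4, we may assume that $X$ does not have both a tie in $x$ and a tie in $y$. By symmetry, suppose that it has no tie in $y$. Then $|y_i-y_j|_L>d$ for all $i\neq j$. On the open set defined by this condition, horizontal chains have no collisions. Blindness then says that $f$ is invariant there under every translation $T(\xi_a-\xi_c)$, so these translations preserve $\mathcal N$.

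We look for $a\ne b$ with
$$
\operatorname{dist}(x_a-x_b,\ T\mathbb Z+L\mathbb Z)<d. \tag{8}
$$
If $T/L$ is irrational, any pair will do. Otherwise $T\mathbb Z+L\mathbb Z=h\mathbb Z$, with $h\le Nd$ because $T$ is not resonant. Among $N$ points on a circle of length $h$, two are at distance less than $d$, unless $h=Nd$ and the points are equally spaced. This exception has codimension $N-1\ge2$ and is covered by Lemma 4.

Given (8), take a third disk $c$. Some integer multiple of $T(\xi_a-\xi_c)$ moves $X$ to a configuration with $|x_a-x_b|_L<d$, which lies in $\Omega'$. All differences are therefore neutral at $X$. ∎

### D. Towards quantitative results

The scale $\delta$ in Section IV B depends on how well the numbers $b_{ij}(y)$ avoid integer relations, and the pigeonhole argument gives no bound on the length of the sequences in terms of $N$, $d$ and $L$ alone. We therefore obtain no rate in Theorem 1(b). The argument also does not identify the null set of exceptional initial configurations, so it does not cover a prescribed start such as a perfect lattice. Adding an arbitrarily small random displacement with a density to all initial positions removes this difficulty.

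## References

[1] N. Metropolis, A. W. Rosenbluth, M. N. Rosenbluth, A. H. Teller and E. Teller. Equation of state calculations by fast computing machines. *J. Chem. Phys.* 21, 1087–1092, 1953.

[2] E. P. Bernard, W. Krauth and D. B. Wilson. Event-chain Monte Carlo algorithms for hard-sphere systems. *Phys. Rev. E* 80, 056704, 2009.

[3] E. P. Bernard and W. Krauth. Two-step melting in two dimensions: first-order liquid-hexatic transition. *Phys. Rev. Lett.* 107, 155704, 2011.

[4] S. C. Kapfer and W. Krauth. Sampling from a polytope and hard-disk Monte Carlo. arXiv:1301.4901, 2013.

[5] A. Monemvassitis, A. Guillin and M. Michel. PDMP characterisation of event-chain Monte Carlo algorithms for particle systems. arXiv:2208.11070, 2022.

[6] Z. Lei and W. Krauth. Mixing and perfect sampling in one-dimensional particle systems. arXiv:1806.06786, 2018.

[7] A. Eberle, A. Guillin, L. Hahn, F. Lörler and M. Michel. Convergence of non-reversible Markov processes via lifting and flow Poincaré inequality. arXiv:2503.04238, 2025.

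[8] A. N. Zemlyakov and A. B. Katok. Topological transitivity of billiards in polygons. *Math. Notes* 18, 760–764, 1975.

[9] D. Gaboriau, G. Levitt and F. Paulin. Pseudogroups of isometries of $\mathbb R$ and Rips' theorem on free actions on $\mathbb R$-trees. *Israel J. Math.* 87, 403–428, 1994.

[10] N. Simányi and D. Szász. Hard ball systems are completely hyperbolic. *Ann. of Math.* 149, 35–96, 1999.

[11] S. R. Foguel. Powers of a contraction in Hilbert space. *Pacific J. Math.* 13, 551–562, 1963.
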